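# POSSIBLE LIMITS OF A STOCHASTIC GRADIENT ALGORITHM WITH DETERMINISTIC BIAS

Claude

*Autonomous unpublished manuscript*

A stochastic gradient recursion with deterministic gains and a deterministic bias is considered. The criterion is twice continuously differentiable. The disturbances are independent, average out, and have regular densities, for instance nondegenerate Gaussian ones. A critical point is shown to be a limit with positive probability, for some bias, if and only if the Hessians in each of its neighborhoods generate a contraction. This condition is made explicit in the plane, at points of corank one, and for forms of odd degree. For forms that satisfy it, and for generic degenerate points with positive semidefinite Hessian, the bias can be taken to tend to zero. The strict maximum of a certain quartic is a limit of this kind.

**1. Introduction.** Let $V$ be a function on $R^d$, with negative gradient $f$ and Hessian $H$. This paper concerns the recursion

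$$x(n)=x(n-1)+\gamma(n)[f(x(n-1))+e(n)+\beta(n)] \tag{1}$$

with gains $\gamma(n)$, random disturbances $e(n)$ and bias $\beta(n)$. Ljung [10] studied its convergence when $\beta(n)\to0$. His Lemma 4 states that a limit must have a positive semidefinite Hessian if the gains and the bias are deterministic and the disturbances are independent and nondegenerate. No rate of decay is required of the bias.

That condition is only necessary. We ask which critical points can actually occur as limits. A deterministic bias cannot react to the disturbances, so this is a question about open loop control.

Later results on nonconvergence, by Pemantle [12], Brandière and Duflo [4], and Raimond and Tarrès [15], treat linearly unstable or repulsive points. They assume that the bias is absent or small, typically $\sum|\beta(n)|^2<\infty$. Qiu, Ma, Milzarek and Zhang [14] treat linearly unstable points by a pathwise argument. Convergence to degenerate points in one dimension is studied in [7] and [13]. Convergence to nonminimal points has also been obtained from constant gains with multiplicative noise [17], and from nonsmooth criteria [9]. We know of no earlier necessary and sufficient condition for the present problem.

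Under the assumptions of Section 2, a critical point is a limit with positive probability, for some deterministic bias, exactly when each of its neighborhoods contains points $x_1,\dots,x_l$ with

$$\|e^{-\tau_lH(x_l)}\cdots e^{-\tau_1H(x_1)}\|<1 \tag{2}$$

for some $\tau_i>0$. The condition involves neither the gains nor the disturbances. In this equivalence the bias need only vanish on average. The stronger requirement $\beta(n)\to0$ of [10] will be met for homogeneous polynomials (forms) and for generic degenerate points with positive semidefinite Hessian.

The sufficiency of (2) rests on the idea of vibrational stabilization [2], [11]. Conditions on the trace, like those found below, are familiar from that theory and from stabilization by noise [1]. Most of the work goes into necessity, since a nonlinear map may compress a set by folding it even when none of its derivatives is a contraction. We show that if (2) fails, then one fixed minor of all the products is bounded below. This prevents both folding and loss of volume. The choice of the order of the minor, and the averaging of singular values, follow ideas of San Martin and Tonelli [16] and Bochi and Morris [3].

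Section 2 lists the assumptions, and Section 3 contains the lemmas. The classification is proved in Section 4. Biases that tend to zero, and two examples, are treated in Section 5.

**2. Assumptions and notation.** The critical point is placed at the origin. The following two conditions are assumed throughout.

G1: $V\in C^2(R^d)$ and $f(0)=0$.

G2: The gains are deterministic and positive, $\gamma(n)\to0$, and $t_n=\sum_1^n\gamma(i)\to\infty$.

Each direction of the classification needs one condition on the disturbances.

N1: If $z(0)=0$ and $z(n)=z(n-1)+\gamma(n)(e(n)-z(n-1))$, then $z(n)\to0$ w.p. 1.

N2: The variables $x(0),e(1),e(2),\dots$ are independent, and $e(n)$ has a positive density $p_n$. There is a constant $C_0$ such that
$$\int\frac{p_n(y+h)^2}{p_n(y)}\,dy\le1+C_0|h|^2\qquad\text{for all } n \text{ and } |h|\le1 .$$

N1 is condition B1 of [10]. N2 holds for independent Gaussian vectors with covariances at least $cI$, $c>0$, independent of $x(0)$. Both hold for centered nondegenerate Gaussian white noise, fixed $x(0)$, and $\gamma(n)=n^{-a}$, $0<a\le1$.

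The origin is called *attainable* if $P(x(n)\to0)>0$ for some deterministic sequence $\{\beta(n)\}$. It is *attainable with vanishing bias* if this can be achieved with $\beta(n)\to0$.

Let $n(s)$ be the first $n$ with $t_n\ge s$, and put
$$\omega(s,T)=\sup_{n\ge n(s)}\gamma(n)+\max_{n(s)\le n\le n(s+T)}\Big|\sum_{i=n(s)+1}^n\gamma(i)e(i)\Big| .$$
Since $\gamma(i)e(i)=z(i)-z(i-1)+\gamma(i)z(i-1)$, N1 gives $\omega(s,T)\to0$ w.p. 1 as $s\to\infty$. By (1), the corresponding sums of $\gamma(i)\beta(i)$ then tend to zero for any bias that attains the origin. In this sense such a bias always vanishes on average.

For a neighborhood $U$ of 0, let $S(U)$ be the set of finite products of the matrices $e^{-\tau H(x)}$, $x\in U$, $\tau\ge0$. This semigroup contains $I$, is path connected, and is closed under transposition. By the Lie product formula, its closure contains the transition matrices of $\dot\delta=-\bar H(t)\delta$ whenever $\bar H$ is continuous with values in the closed convex hull of $H(U)$. A *contraction* is a matrix of operator norm less than one. Consider two properties of $V$.

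(K): $S(U)$ contains a contraction for every neighborhood $U$ of 0.

(M): There are a ball $U$ about 0, an integer $k\ge1$, and $d\times k$ matrices $W_1,W_2$ such that $\det(W_2^TMW_1)\ge1$ for all $M\in S(U)$.

A family of matrices is *irreducible* if it has no proper nonzero common invariant subspace. We use two published results.

F1 (Jurdjevic and Sussmann [6]): Let a family of matrices $A$ generate the Lie algebra $\mathfrak g$, with connected matrix group $G$. The semigroup generated by the $e^{\tau A}$, $\tau\ge0$, has nonempty interior in $G$. It equals $G$ if the family is closed under change of sign.

F2 (Cartan's classification; Kobayashi and Nagano [8], see also [5]): Let $\mathfrak h\subset\mathfrak{gl}_d(C)$, $d\ge2$, be an irreducible complex Lie algebra. Suppose that its second prolongation is nonzero, that is, some nonzero homogeneous cubic vector field has its Jacobian in $\mathfrak h$ at every point. Then $\mathfrak h$ is $\mathfrak{sl}_d(C)$ or the algebra preserving a symplectic form, possibly with the scalars added.

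**3. Lemmas.** A *loop* is a periodic Lipschitz path $\xi$ with $\xi(0)=0$. Its *monodromy* is the transition matrix of $\dot\delta=-H(\xi(t))\delta$ over a period.

LEMMA 1. *Assume* N1. *Let $\xi_1,\xi_2,\dots$ be loops whose monodromies are contractions, with $\sup|\xi_j|\to0$. Then the origin is attainable. If the Lipschitz constants of the $\xi_j$ also tend to zero, it is attainable with vanishing bias.*

PROOF. By taking multiples of the periods $T_j$, we may assume that the monodromies have norm at most $\frac14$. We shall choose times $t_N=s_1<s_2<\cdots$ tending to infinity, with $s_{j+1}-s_j$ a multiple of $T_j$. Put $\xi(t)=\xi_j(t-s_j)$ on $[s_j,s_{j+1}]$, and

$$\beta(n)=\frac{\xi(t_n)-\xi(t_{n-1})}{\gamma(n)}-f(\xi(t_{n-1})),\qquad n>N. \tag{3}$$

Then $y(n)=x(n)-\xi(t_n)$ follows the Euler scheme for
$$\dot y=f(\xi(t)+y)-f(\xi(t)),$$
with the terms $\gamma(n)e(n)$ added. This equation has the solution zero. Its map over one period of $\xi_j$ has derivative of norm at most $\frac14$ at zero, so it at least halves all small vectors.

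Gronwall's inequality therefore gives constants $\rho_j>0$ and $C_j\ge1$ with the following property. If a period of $\xi_j$ begins at time $s$, and both $|y(n(s))|$ and $\omega=\omega(s,T_j)$ are at most $\rho_j$, then

$$\begin{aligned}|y(n(s+T_j))|&\le\tfrac12|y(n(s))|+C_j\omega,\\ |y(n)|&\le C_j(|y(n(s))|+\omega),\qquad n(s)\le n\le n(s+T_j).\end{aligned} \tag{4}$$

Choose decreasing numbers $0<r_j\le\rho_j$ with $C_jr_j\to0$. By Egorov's theorem there is an event $\Omega_0$ of positive probability on which, for each $j$, $\omega(s,T_j)\to0$ uniformly. Choose the $s_j$ successively so that $C_j\omega(s,T_j)\le r_{j+1}/4$ on $\Omega_0$ for $s\ge s_j$, and so that $l_j=(s_{j+1}-s_j)/T_j$ satisfies $2^{-l_j}r_j\le r_{j+1}/2$.

Suppose that $|y(n(s_j))|\le r_j$ at a point of $\Omega_0$. By (4), the same bound holds at the start of every period of $\xi_j$, and $|y(n(s_{j+1}))|\le r_{j+1}$. In between, $|y(n)|\le2C_jr_j$. Hence $x(n)\to0$ on $\Omega_0\cap\{|x(N)|\le r_1\}$.

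Take $\beta(n)=0$ for $n<N$. The value of $\beta(N)$ merely translates $x(N)$, so it can be chosen to give this event positive probability. The last assertion follows from (3). □

LEMMA 2. *Assume* N2 *and* (M). *Then the origin is not attainable.*

PROOF. Fix any deterministic bias, and let $\varphi_t$ be the flow of $f$. Let $B=\{|x|<r\}$, with $r$ at most half the radius of $U$. For small $\gamma$ and $x\in B$, the flow remains in $U$ up to time $\gamma$, and

$$|e^{\gamma^2}\varphi_\gamma(x)-x-\gamma f(x)|\le C\gamma^2r , \tag{5}$$

where $C$ does not depend on $r$. Fix $r$ with $C_0C^2r^2\le1$, and let $N$ be large.

We compare (1) with the chain

$$\tilde x(n)=e^{\gamma(n)^2}\varphi_{\gamma(n)}(\tilde x(n-1))+\gamma(n)[e(n)+\beta(n)], \tag{6}$$

which is understood to follow (1) when $\tilde x(n-1)\notin B$. The dilation in (6) will pay for the change of measure. Let $P_x$ and $\tilde P_x$ be the laws of the two chains started from $x$ at time $N$, and put $\sigma_n=\sum_{N+1}^n\gamma(i)^2$.

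By (5), their transitions at step $i$ differ by a shift of $e(i)$ of length at most $C\gamma(i)r$. By N2 and successive conditioning, the density of $P_x$ with respect to $\tilde P_x$ up to time $n$ has second moment at most $\prod_{N+1}^n(1+\gamma(i)^2)\le e^{\sigma_n}$. Let $A_{n,\varepsilon}$ be the event that the path lies in $B$ at times $N,\dots,n$ and is within $\varepsilon$ of 0 at time $n$. Schwarz' inequality gives

$$P_x(A_{n,\varepsilon})^2\le e^{\sigma_n}\tilde P_x(A_{n,\varepsilon}). \tag{7}$$

Now fix the disturbances and write $\tilde x(n)=\Phi(x)$. Let $E$ be the open set of initial points whose paths lie in $B$ up to time $n$. For $x,y\in E$,
$$D\Phi(x)=e^{\sigma_n}M_x,\qquad\Phi(x)-\Phi(y)=e^{\sigma_n}M_{x,y}(x-y),$$
with $M_x$ and $M_{x,y}$ in the closure of $S(U)$. For the second formula, note that the difference of two flow lines obeys $\dot\delta=-\bar H\delta$, where $\bar H$ is the mean of $H$ over the segment between them.

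By (M), the map $u\mapsto W_2^T\Phi(x_0+W_1u)$ is therefore injective on $\{u\in R^k: x_0+W_1u\in E\}$ for every $x_0$, and its Jacobian is at least $e^{\sigma_n}$. The part of this set on which $|\Phi|\le\varepsilon$ has measure at most $C'\varepsilon^ke^{-\sigma_n}$. Integrate over the parallel slices of $B$ and then over the disturbances. With (7), this yields
$$\int_BP_x(A_{n,\varepsilon})^2\,dx\le C''\varepsilon^k ,$$
where $C''$ is independent of $n$ and $\varepsilon$.

Let $q(x)$ be the $P_x$-probability of staying in $B$ forever and tending to 0. Then $q(x)\le\liminf_nP_x(A_{n,\varepsilon})$. Fatou's lemma, followed by $\varepsilon\to0$, gives $q=0$ almost everywhere. Since $x(N)$ has a density, $Eq(x(N))=0$. A union over all large $N$ completes the proof. □

The next three lemmas show that (K) and (M) exhaust the possibilities. The first uses the fact that our matrices are the Hessians of a single function.

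LEMMA 3. *Let $U$ be a ball about 0 in $R^d$, $d\ge2$. Suppose that $H(U)$ is irreducible, and let $\mathfrak g$ be the Lie algebra it generates. Then at least one of the following holds.*

(i) *$\mathfrak s\subset\mathfrak g\subset\mathfrak s+RI$, where $\mathfrak s$ is $\mathfrak{sl}_d(R)$ or the algebra preserving a real symplectic form.*

(ii) *There is a vector $b$ such that $H(\theta b)=H(0)+\theta I$ for all small $\theta$.*

PROOF. The Hessian of any mollification of $V$, and all its derivatives, lie in the linear span of $H(U)$. Irreducibility implies that $H$ is not constant. So some mollification has a nonzero third derivative tensor $T$ at some point.

We first check that $\mathfrak g$ is irreducible on $C^d$. The real matrices commuting with $H(U)$ form an algebra closed under transposition, and its symmetric elements are scalars. If $J$ is a nonzero skew element, then $J^TJ$ is a nonzero scalar, so $J$ is invertible. But the symmetry of $T$ gives
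$$T(Ju,v,w)=-T(u,Jv,w)=T(u,v,Jw)=-T(Ju,v,w),$$
whence $T=0$, a contradiction. Thus only scalars commute with $H(U)$, over $R$ and hence over $C$. As $H(U)$ consists of Hermitian matrices, it is irreducible on $C^d$.

If the second prolongation of $\mathfrak g$ is nonzero, F2 applies to the complexification and gives (i) with $\mathfrak s=[\mathfrak g,\mathfrak g]$. In the symplectic case the invariant form is unique up to a factor, so it can be taken real.

Suppose that the second prolongation is zero. Then the fourth derivatives of all mollifications vanish, and $V$ is a cubic polynomial on $U$. Write $H(x)=H(0)+L_x$ and $x\circ y=L_xy$. Here $L_x\in\mathfrak g$, and the trilinear form $\langle x\circ y,z\rangle$ is symmetric and nonzero. For $A\in\mathfrak g$ consider the vector fields
$$X(x)=x\circ x,\qquad Y(x)=2x\circ Ax-A(x\circ x).$$
Their Jacobians are $2L_x$ and $2L_{Ax}+2[L_x,A]$, and both lie in $\mathfrak g$. So does the Jacobian of the cubic field $Z=DY\cdot X-DX\cdot Y$. Hence $Z=0$.

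We now argue as in the Peirce decomposition of a Jordan algebra. Maximizing $\langle x\circ x,x\rangle$ on the unit sphere and rescaling gives $c\ne0$ with $c\circ c=c$. With $A=L_y$, the equation $Z(c)=0$ reads
$$(2L_c-I)(L_c-I)L_cy=0 .$$
The eigenvalues of $L_c$ thus belong to $\{0,\frac12,1\}$, and $\operatorname{tr}L_c\ge1$. Define $a$ by $\langle a,x\rangle=\operatorname{tr}L_x$. Then $a\neq0$, and $L_a\ne0$ because $\operatorname{tr}L_a=|a|^2$.

The equation $\operatorname{div}Z=0$ reads $\langle a,A(x\circ x)\rangle=\langle a,x\circ Ax\rangle$. For symmetric $A\in\mathfrak g$ this means

$$2L_{Aa}=L_aA+AL_a. \tag{8}$$

Let $y_1,y_2,y_3$ be eigenvectors of $L_a$ with eigenvalues $\alpha_1,\alpha_2,\alpha_3$. Taking $A=L_{y_1}$ in (8) gives
$$(2\alpha_1-\alpha_2-\alpha_3)\langle y_1\circ y_2,y_3\rangle=0.$$
By symmetry, the triple product vanishes unless the three eigenvalues agree. Hence every $L_y$ commutes with $L_a$.

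The right side of (8) therefore commutes with $L_a$, which says that $A$ commutes with $L_a^2$. By irreducibility, $L_a^2=\alpha^2I$ with $\alpha\ne0$. Finally, $A=L_a$ in (8) gives $L_{a\circ a}=\alpha^2I$, and (ii) holds with $b=\alpha^{-2}\,a\circ a$. □

LEMMA 4. *Suppose that $d=1$, or that case* (i) *of Lemma* 3 *holds. If $S=S(U)$ contains no contraction, then* (M) *holds.*

PROOF. We write $\Lambda^j$ for the $j$th exterior power. Call $k$ *rigid* if there is a positive definite $N\in S$ with the following two properties. Its $k$ largest eigenvalues are strictly larger than the others. Moreover, a unit $k$-vector $w$ representing the corresponding invariant subspace satisfies

$$\langle w,\Lambda^kM\,w\rangle\ne0\qquad\text{for all }M\in S. \tag{9}$$

The index $d$ is rigid. Let $k$ be the least rigid index, and fix a corresponding $w$. Since $S$ is connected and contains $I$, the quantity in (9) is positive.

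CLAIM. $\|\Lambda^kM\|\ge1$ for all $M\in S$.

PROOF OF CLAIM. Put $s_j(M)=\log\|\Lambda^jM\|$ for $1\le j\le d$. Let $\Gamma$ be the closure of the set of $z\in R^d$ such that $z\ge s(M)/T$ coordinatewise for some $M\in S$ and $T>0$. Since $S$ has no contraction, $z_1\ge0$ on $\Gamma$.

For $1\le i<k$, let $A_i$ be the map that replaces $z_i$ by $(z_{i-1}+z_{i+1})/2$, where $z_0=0$. We show that $A_i\Gamma\subset\Gamma$. As $A_i$ is linear and monotone, it suffices to show $A_is(M)\in\Gamma$.

Let $\mu_1\ge\cdots\ge\mu_d$ be the singular values of $M$, and write $s=s(M)$, $s_0=0$. If $\mu_i=\mu_{i+1}$, then $A_is=s$. Otherwise $N=M^TM\in S$ satisfies
$$\Lambda^iN^n=e^{2ns_i}(vv^T+Q^n),\qquad\|Q\|=(\mu_{i+1}/\mu_i)^2,$$
where $v$ represents the leading invariant subspace of dimension $i$. Since $i$ is not rigid, some $R\in S$ has $\langle v,\Lambda^iR\,v\rangle=0$. The leading term of $\Lambda^i(N^nRN^n)$ then vanishes, and
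$$\|\Lambda^i(N^nRN^n)\|\le Ce^{4ns_i}(\mu_{i+1}/\mu_i)^{2n}=Ce^{2n(s_{i-1}+s_{i+1})}.$$
For the other indices, $\|\Lambda^j(N^nRN^n)\|\le Ce^{4ns_j}$. Taking $T=4n$ and letting $n\to\infty$ gives $A_is\in\Gamma$.

Cyclic application of $A_1,\dots,A_{k-1}$ is the Gauss–Seidel iteration for linear interpolation between the fixed values $z_0$ and $z_k$. Started at $s(M)$, it converges to a point of $\Gamma$ with $z_1=s_k(M)/k$. So $s_k(M)\ge0$, and the claim is proved.

It remains to compare a fixed minor with $\|\Lambda^kM\|$. For $d=1$ there is nothing more to do. For $d\ge2$, let $G$ be the connected group with Lie algebra $\mathfrak g$. It is closed under transposition. Let $F\subset\Lambda^kR^d$ be the linear span of the orbit of $w$ under $G$.

Every positive definite element of $G$ has an eigenbasis, ordered by decreasing eigenvalue, that is unimodular or symplectic according to the type of $\mathfrak s$. (A symplectic basis is ordered as $u_1,\dots,u_{d/2},v_{d/2},\dots,v_1$.) The group $G$ is transitive on such bases. Hence $F$ contains a leading eigenvector of $\Lambda^k(M^TM)$, and

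$$\|\Lambda^kM|_F\|=\|\Lambda^kM\|\ge1,\qquad M\in S. \tag{10}$$

In both cases $\mathfrak s$ has a basis $X_1,\dots,X_p$ of matrices of rank one and square zero, the generators of transvections. Put
$$g(u)=(I+u_1X_1)\cdots(I+u_pX_p).$$
By F1 there is an interior point $M_0$ of $S$. Then $g(u)M_0$ and $M_0g(u)$ belong to $S$ for $u$ in a small cube centered at 0. For $M\in S$, the function
$$\psi_M(u,u')=\langle w,\Lambda^k(M_0\,g(u')\,M\,g(u)\,M_0)\,w\rangle$$
is positive when $u$ and $u'$ lie in this cube. Because each $X_j$ has rank one, $\psi_M$ is affine in each scalar variable separately. The mean of $|\psi_M|$ over the product of the cubes is therefore $\psi_M(0,0)$.

The matrices $g(u)$ fill a neighborhood of $I$ in the group with Lie algebra $\mathfrak s$. By analyticity, the vectors $\Lambda^k(g(u)M_0)w$ span $F$, and so do the vectors $\Lambda^k(M_0g(u'))^Tw$. Thus $\psi_M$ is the image of $\Lambda^kM|_F$ under a fixed injective linear map. Equivalence of norms and (10) give
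$$\psi_M(0,0)\ge c\,\|\Lambda^kM|_F\|\ge c>0,$$
with $c$ independent of $M$. Let the columns of $W$ be an orthonormal basis of the subspace represented by $w$. Then (M) holds with $W_1=M_0W$ and $W_2=c^{-1/k}M_0^TW$. □

LEMMA 5. *Exactly one of* (K) *and* (M) *holds.*

PROOF. The powers of a contraction tend to zero, so both cannot hold. Assume that (K) fails.

Suppose first that $H(0)$ has a negative eigenvalue. Split $\delta=\delta_1+\delta_2$, where $\delta_1$ lies in the sum $W$ of the negative eigenspaces and $\delta_2\perp W$. On a small ball, for some $\mu>0$, we have $\delta_1^TH\delta_1\le-\mu|\delta_1|^2$ and $\delta_2^TH\delta_2\ge-\mu|\delta_2|^2$. Along $\dot\delta=-H\delta$,

$$\frac d{dt}(|\delta_1|^2-|\delta_2|^2)=-2\delta_1^TH\delta_1+2\delta_2^TH\delta_2 , \tag{11}$$

which is at least $2\mu(|\delta_1|^2-|\delta_2|^2)$. So the compression of any $M\in S(U)$ to $W$ has all its singular values at least one. Its determinant is positive by connectedness, and (M) follows.

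Now let $H(0)$ be positive semidefinite. Choose a ball whose semigroup has no contraction, so small that further shrinking does not reduce the Lie algebra generated by the Hessians. Decompose $R^d$ orthogonally into irreducible subspaces $E_i$. On a product of small balls $U_i\subset E_i$ we have $V=\sum V_i(x_i)$, and the Hessians of each $V_i$ form an irreducible family.

If every $V_i$ admitted a contraction on $U_i$, we could repeat the corresponding switching patterns periodically in all the blocks at once. After a long common time this would give a contraction for $V$. So some $V_i$ admits none. For this block, case (ii) of Lemma 3 is impossible, since it would give a positive definite Hessian in $U_i$. Lemma 4 gives (M) for $V_i$. The products for $V$ are block diagonal, so (M) holds for $V$. □

The last lemma supplies contractions when the family is closed under change of sign.

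LEMMA 6. *Let $\mathcal H=-\mathcal H$ be an irreducible family of symmetric matrices, not all of trace zero. Then $\frac12I$ is a product of matrices $e^{-\tau A}$ with $A\in\mathcal H$, $\tau>0$.*

PROOF. The Lie algebra $\mathfrak g$ generated by $\mathcal H$ is closed under transposition. Let $Z$ be the orthogonal projection of $I$ on $\mathfrak g$ in the trace inner product. It is symmetric and nonzero. For $A,B\in\mathfrak g$,
$$\langle[A^T,Z],B\rangle=\langle Z,[A,B]\rangle=\operatorname{tr}[A,B]=0.$$
So $Z$ commutes with $\mathfrak g$, and is a scalar by irreducibility. Hence $I\in\mathfrak g$, and F1 applies. □

**4. The classification.** The general criterion is given first, followed by three cases in which it reduces to differential inequalities for $V$.

THEOREM 1. *Assume* G1, G2, N1 *and* N2. *The origin is attainable if and only if* (K) *holds. Sufficiency does not require* N2, *and necessity does not require* N1.

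PROOF. If (K) fails, apply Lemmas 5 and 2. If (K) holds, take a product (2) in an arbitrarily small ball. Consider a loop that rests at each $x_i$ for time $\tau_i$ and travels along segments in between. As the travel times tend to zero, its monodromy tends to that product. Lemma 1 applies. □

THEOREM 2. *Assume* G1, G2, N1 *and* N2.

(a) *Let $H(0)$ be positive semidefinite, with kernel spanned by a unit vector $v$. The origin is attainable if and only if $v^TH(x)v>0$ at points $x$ arbitrarily close to 0.*

(b) *Let $d=2$. The origin fails to be attainable if and only if one of the following holds throughout some neighborhood of it:*

1. *$\Delta V\le0$;*
2. *$\partial^2V/\partial x_1\partial x_2\le0$ in some fixed orthonormal coordinates, and $v^THv\le0$ for some fixed $v\ne0$.*

(c) *Let $V$ be a form of odd degree at least three. The origin fails to be attainable if and only if $V$ has a harmonic summand. This means that $V(x)=V_1(x_1)+V_2(x_2)$ for an orthogonal decomposition $R^d=E_1\oplus E_2$, with $E_1\ne\{0\}$ and $\Delta V_1=0$. The cases $E_2=\{0\}$ and $V_1=0$ are included.*

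PROOF. In each case we decide whether (K) holds.

(a) If $v^TH(x)v>0$, then $H(0)+\theta H(x)$ is positive definite for small $\theta>0$. The contraction $e^{-H(0)-\theta H(x)}$ lies in the closure of $S(U)$ whenever $x\in U$, so $S(U)$ contains a contraction.

Conversely, suppose that $v^THv\le0$ near 0. Use (11) with $\delta_1$ the component along $v$. The right side is nonnegative on a small ball $U$, so $|Mv|\ge1$ for all $M\in S(U)$.

(b) Under condition 1, $\det M\ge1$ on $S(U)$. Under condition 2, the open positive quadrant is invariant for $\dot\delta=-H\delta$. There the Donsker–Varadhan functional $v_1^2\log\delta_1+v_2^2\log\delta_2$ has derivative
$$-v_1^2H_{11}-v_2^2H_{22}-H_{12}\Big(v_1^2\frac{\delta_2}{\delta_1}+v_2^2\frac{\delta_1}{\delta_2}\Big)\ge-v^THv\ge0 .$$
In neither case can the powers of an element of $S(U)$ tend to zero.

Conversely, suppose that (M) holds. If $k=2$, then $\det e^{-\tau H(x)}$ is bounded away from zero, which gives condition 1.

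If $k=1$, the closed convex cone generated by $S(U)W_1$ is invariant, nonzero, and contained in a half plane. Choose orthonormal coordinates so that $(1,0)$ belongs to this cone and the cone lies in $\{\delta_2\ge0\}$. Invariance gives $H_{12}\le0$ on $U$. Further, no convex combination of the Hessians is positive definite. By separation, there is a positive semidefinite $P\ne0$ with $\operatorname{tr}(PH)\le0$ on $U$. For $v=(P_{11}^{1/2},P_{22}^{1/2})$,
$$v^THv=\operatorname{tr}(PH)+2H_{12}\big((P_{11}P_{22})^{1/2}-P_{12}\big)\le0 .$$

(c) On a harmonic summand, every product has determinant one. If there is no such summand, split $V$ into irreducible blocks. Since $H(-x)=-H(x)$, Lemma 6 applies to each block. Contract the blocks one at a time, keeping the other variables at zero, where their Hessians vanish. □

Part (c) is an analogue of Earnshaw's theorem that a harmonic potential has no stable equilibrium. For forms of odd degree, this is the only obstruction.

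**5. Vanishing bias.** We now impose the condition $\beta(n)\to0$ of [10]. By Lemma 1, it is enough to find slow loops.

THEOREM 3. *Assume* G1, G2 *and* N1. *The origin is attainable with vanishing bias in each of the following cases.*

(a) *$H(x)=\nabla^2P(x)+o(|x|^{m-2})$, where $P$ is a form of degree $m\ge3$ that satisfies* (K).

(b) *$V$ is $C^3$ near 0, and $H(0)$ is positive semidefinite with kernel $E\ne\{0\}$. The compressions $T(v)$ to $E$ of the derivatives $\partial_vH(0)$, $v\in R^d$, form an irreducible family and are not all of trace zero.*

*For a given singular positive semidefinite $H(0)$, the third derivative tensors that fail the condition in* (b) *lie in a proper algebraic set.*

PROOF. (a) As in Theorem 1, take a loop $\xi$ whose monodromy for $P$ is a contraction. The loops $\rho\,\xi(\rho^{m-2}t)$ have size and speed tending to zero with $\rho$. After the change of time $s=\rho^{m-2}t$, their monodromies for $V$ are seen to converge to that contraction.

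(b) By Lemma 6 there is a loop $\xi$ for which $\dot\delta=-T(\xi)\delta$ has a contraction $M_E$ as its monodromy on $E$. Consider the loops $\rho\,\xi(\rho t)$. In the time $s=\rho t$, their linearized equation is
$$\frac{d\delta}{ds}=-\big(\rho^{-1}H(0)+\partial_{\xi(s)}H(0)+o(1)\big)\delta .$$
Since $H(0)$ is positive semidefinite, solutions starting on the unit sphere are bounded over a period, uniformly in $\rho$. By variation of constants, their component orthogonal to $E$ is $O(e^{-cs/\rho}+\rho)$. The monodromy therefore tends to $M_E$ composed with the orthogonal projection on $E$, which is a contraction.

For the last assertion, irreducibility means that the only symmetric matrices commuting with all the $T(v)$ are scalars. Its failure is a rank condition, and the vanishing of all traces is a linear condition. Both are algebraic. Neither occurs for the cubic $x_1|x|^2$ on $E$. □

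Thus, under G1, G2, N1 and N2, the origin is attainable with vanishing bias for a form of degree at least three exactly when (K) holds. Part (b) shows that the Hessian condition of [10] is sufficient at generic degenerate points.

EXAMPLE 1. The quartic
$$V(x,y)=-(x^2-4y^2)^2-y^4$$
has a strict global maximum at the origin. Its Laplacian $4x^2-188y^2$ is positive on the $x$-axis away from 0. In coordinates rotated by $\theta$, its mixed derivative is
$$32xy\cos2\theta+(14x^2-110y^2)\sin2\theta ,$$
which takes both signs for every $\theta$. By the proof of Theorem 2(b), (K) holds. Under G2 and N1, this maximum is therefore attainable with vanishing bias.

Only the behavior near 0 matters, so $V$ may be altered elsewhere to satisfy the global assumptions of [10]. The effect is due to the bias. Indeed, the scalar product of $f$ with the position vector is $-4V\ge0$. For Gaussian white noise and square summable gains, Theorem 2.2.1 of [15] then excludes this limit whenever $\sum|\beta(n)|^2<\infty$.

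EXAMPLE 2. Let $V=x^3+cxy^2$. Its Laplacian is $(6+2c)x$, and $\det H=12cx^2-4c^2y^2$. A harmonic summand on a line would be zero, and would force $\det H\equiv0$. So under G2, N1 and N2, the origin is attainable with vanishing bias exactly when $c\notin\{0,-3\}$. For $c<0$, the Hessian has a negative eigenvalue at every point other than the origin.

REMARK. The bias can have a finite total effect. Let $V$ be a form of degree $m\ge3$ satisfying (K), and let $\gamma(n)=1/n$. Let the $e(n)$ be independent and identically distributed, with mean zero and finite variance.

In Lemma 1 take $\xi_j(t)=2^{-j}\xi(2^{-j(m-2)}t)$. By scaling, (4) holds with $\rho_j=2^{-j}\rho_0$ and with $C_j$ constant. We may take $r_j=\rho_j$ and $l_j=2$. Since $\sum n^{-3/5}e(n)$ converges w.p. 1, summation by parts gives $\sup_T\omega(s,T)=O(e^{-2s/5})$. The times $s_j$ grow geometrically, so the requirements on $\omega$ hold with positive probability if $s_1$ is large. Formula (3) then gives
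$$\beta(n)=O\big((\log n)^{-(m-1)/(m-2)}\big),\qquad\text{and hence}\qquad\sum\gamma(n)|\beta(n)|<\infty .$$

**6. Conclusions.** Under G1, G2, N1 and N2, the critical points that a deterministic bias can turn into limits of (1) are exactly those satisfying (K). They include degenerate saddle points and some strict maxima. Every other critical point is excluded by a minor that stays bounded below.

Two matters are not settled here. If $\beta(n)\to0$ is required, (K) remains necessary, but its sufficiency has been established only when slow loops are available, as in Theorem 3. Also, the proof of necessity uses the densities in N2, and does not cover discrete disturbances.

## REFERENCES

[1] ARNOLD, L., CRAUEL, H. and WIHSTUTZ, V. (1983). Stabilization of linear systems by noise. *SIAM J. Control Optim.* **21** 451–461.

[2] BELLMAN, R. E., BENTSMAN, J. and MEERKOV, S. M. (1986). Vibrational control of nonlinear systems: vibrational stabilizability. *IEEE Trans. Automatic Control* **31** 710–716.

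[3] BOCHI, J. and MORRIS, I. D. (2015). Continuity properties of the lower spectral radius. *Proc. London Math. Soc.* **110** 477–509.

[4] BRANDIÈRE, O. and DUFLO, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* **32** 395–427.

[5] GUILLEMIN, V., QUILLEN, D. and STERNBERG, S. (1967). The classification of the irreducible complex algebras of infinite type. *J. Analyse Math.* **18** 107–112.

[6] JURDJEVIC, V. and SUSSMANN, H. J. (1972). Control systems on Lie groups. *J. Differential Equations* **12** 313–329.

[7] KARATAPANIS, K. (2018). One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.

[8] KOBAYASHI, S. and NAGANO, T. (1965). On filtered Lie algebras and geometric structures III. *J. Math. Mech.* **14** 679–706.

[9] LI, S. and HU, J. (2026). Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.

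[10] LJUNG, L. (1978). Strong convergence of a stochastic approximation algorithm. *Ann. Statist.* **6** 680–696.

[11] MEERKOV, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automatic Control* **25** 755–762.

[12] PEMANTLE, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

[13] PEMANTLE, R. (1991). When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.* **113** 235–243.

[14] QIU, J., MA, B., MILZAREK, A. and ZHANG, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

[15] RAIMOND, O. and TARRÈS, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

[16] SAN MARTIN, L. A. B. and TONELLI, P. A. (1995). Semigroup actions on homogeneous spaces. *Semigroup Forum* **50** 59–88.

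[17] ZIYIN, L., LI, B., SIMON, J. B. and UEDA, M. (2021). SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.
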